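# Optimal Stopping of Arbitrary Processes in Fully Polynomial Time with a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding when to stop a high-dimensional or path-dependent process is difficult because the optimal value nests one conditional expectation for each date. In many applications the process can be simulated. However, the published guarantees that use only a simulator are exponential either in the horizon $T$ or in the inverse accuracy $1/\varepsilon$. We show that neither exponential is necessary. For every process with rewards in $[0,1]$, our algorithm estimates the optimal value within $\varepsilon$, and executes an $\varepsilon$-optimal stopping rule, using $O(T\varepsilon^{-c})$ simulator calls and operations in expectation. The exponent $c$ is a very large absolute constant. We assume nothing about dimension, smoothness, mixing or function approximation. The algorithm alternates between discarding dates and contracting the span of the rewards, until a problem of constant size remains.

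## 1 Introduction

Optimal stopping is one of the simplest Markov decision problems: at each date, the agent either takes the current reward or waits. It becomes hard when the state is large. The holder of a path-dependent option must take into account the price histories of many assets. A system that decides when to halt a generative model must take into account everything generated so far. Dynamic programming over such states is infeasible, but in both cases it is easy to simulate the future from the current state.

Existing methods use a simulator in two ways. The first fits the value function or the stopping rule within a chosen class (Tsitsiklis and Van Roy, 1999; Longstaff and Schwartz, 2001; Becker et al., 2019). Its accuracy depends on how well the class suits the problem. The second works for every process, at a much higher cost. Nested simulation takes $(T/\varepsilon)^{O(T)}$ samples (Broadie and Glasserman, 1997; Kearns et al., 2002). The expansion of Goldberg and Chen (2018) takes $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$.

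These results leave a basic question open. *Can every bounded optimal stopping problem be solved with a number of simulator calls polynomial in both $T$ and $1/\varepsilon$?* For general Markov decision processes the answer is no, even with two actions (Kearns et al., 2002).

**Contribution:** We prove that for optimal stopping the answer is yes. The value can be estimated within $\varepsilon$ at expected cost $O(T\varepsilon^{-c})$, which is the cost of $\mathrm{poly}(1/\varepsilon)$ trajectories. The same bound covers the entire execution of an $\varepsilon$-optimal stopping rule. The dependence on $T$ is optimal. For discounted problems, the exponent of $1/\varepsilon$ does not depend on the discount factor. To our knowledge, this is the first fully polynomial approximation scheme for general optimal stopping.

The proof combines two reductions. The first shows that if the rewards lie in an interval of length $R$, which we call the *span*, then only $\mathrm{poly}(R/\varepsilon)$ dates matter, and a simple test finds them online. The second uses a coarse estimate of the value function to build an almost equivalent problem of smaller span. After each pair of reductions the problem is shorter and its span is smaller, so the next pair has less overhead. The coarse estimates come from recursive calls at lower accuracy.

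### 1.1 Related Works

**Nested and multilevel simulation.** Multilevel Monte Carlo (Giles, 2008) combines many cheap estimates with a few accurate ones. For nested expectations of fixed depth, it gives a cost close to $\varepsilon^{-2}$ (Zhou et al., 2023; Syed and Wang, 2023), with constants that are not polynomial in the depth. Beck et al. (2023) solve discounted control and stopping problems at cost polynomial in $1/\varepsilon$. As they point out, their exponent can grow without bound as the discount factor approaches one. Our recursion shares the multilevel principle that accurate calls should be rare.

**Martingale methods.** Subtracting a martingale that starts at zero does not change the value of a stopping problem. This fact underlies the dual approach of Davis and Karatzas (1994), Rogers (2002) and Haugh and Kogan (2004). Andersen and Broadie (2004) construct the martingale by inner simulation. The closest result to ours is that of Goldberg and Chen (2018). They subtract martingales repeatedly and reach error $O(1/k)$ with $k$ levels of nesting, each of which contributes a power of $T$. Our second reduction belongs to this line of work. It is also related to potential-based reward shaping (Ng et al., 1999) and to variance-reduced value iteration (Sidford et al., 2018).

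**Sparsification.** Bender et al. (2008) accelerate policy iteration by restricting it to an adapted random set of exercise dates. Our first reduction also selects such a set. It uses a different test, for which both the size of the set and the loss in value are bounded independently of $T$. The overall alternation resembles that of sparsification and preconditioning in linear system solvers (Spielman and Teng, 2004).

## 2 Problem Formulation

Let $X_0,\dots,X_T$ be a Markov chain on an arbitrary measurable space, with $T\ge1$ and a fixed initial state $x_0$. Each state records its date. Non-Markovian processes are included by letting the state be the whole history. Stopping at state $x$ pays $g(x)\in[0,1]$. The value function equals $g$ at date $T$, and at earlier dates it is

$$V(x)=\max\big\{g(x),\ \mathbb E[V(X_{t+1})\mid X_t=x]\big\}.$$

A possibly randomized stopping time $\tau$ is *$\varepsilon$-optimal* if $\mathbb E\,g(X_\tau)\ge V(x_0)-\varepsilon$.

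**Assumption 1 (simulator).** The algorithm observes the reward of each state it encounters. It may submit any such state of date less than $T$ to a simulator, which returns an independent sample of the next state.

States are only stored and passed back to the simulator. The *cost* of an algorithm is its number of simulator calls plus its number of elementary operations on real numbers and pointers.

**Example 1.** For a Bermudan option, $X_t$ is the price history of any number of assets, and $g$ is the normalized discounted payoff.

**Example 2.** For a generative model that refines an answer, $X_t$ is the text produced so far, and $g$ is a normalized score that includes a charge for computation. The model is its own simulator.

## 3 Preliminary

### 3.1 Stopping Problems and Nested Simulation

Our algorithm builds auxiliary problems. A *stopping problem* $P$ of length $m\ge1$ consists of a Markov chain $X_0,\dots,X_m$ with a fixed initial state, a bounded reward function $Z$, and a sampler for the transitions. One use of the sampler is a *step* of $P$. We write $\mathrm{OPT}(P)$ for the optimal value and $Z_t$ for $Z(X_t)$. To *freeze* a chain means to let its date advance while everything else stays fixed.

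We use the following classical facts (Peskir and Shiryaev, 2006, Chapter I).

**Proposition 3.1.** *Let $U$ be the value function of $P$. Let $(\mathcal F_t)$ be any filtration with respect to which $X$ is Markov with its given transitions. Then $U(X_t)$ is the smallest supermartingale that dominates $Z_t$. In particular, $\mathbb E Z_\tau\le \mathrm{OPT}(P)$ for every $(\mathcal F_t)$-stopping time $\tau$. The time $\tau^*=\min\{t:U(X_t)=Z_t\}$ is optimal, and $U(X_{t\wedge\tau^*})$ is a martingale.*

Short problems can be solved by nested simulation. Appendix A recalls the proof.

**Proposition 3.2.** *If $P$ has length $m$ and its rewards lie in an interval of length $R$, then $\mathrm{OPT}(P)$ can be estimated within $\varepsilon/2$ with probability at least $7/8$. The numbers of steps and operations are bounded by an increasing function of $m$ and $R/\varepsilon$ alone.*

### 3.2 Guide and Span

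The next definition ties an auxiliary problem to the original value function $V$.

**Definition 1.** Fix a state $x^*$ of the original chain. A stopping problem $P$ is *guided* if each of its states $x$ carries an original state $\pi(x)$ and a number $b(x)$, both visible to the algorithm, such that:

1. $\pi(X_0)=x^*$;
2. the *guide* $Y(x)=V(\pi(x))+b(x)$ satisfies $Y\ge Z$;
3. $\mathbb E[Y(X_{t+1})\mid X_t=x]\le Y(x)$ at every state before the last date.

The problem has *span* $R$ if $Z$ and $Y$ take values in a known interval $[u,u+R]$. Its *gap* is $\mathrm{gap}(P)=Y(X_0)-\mathrm{OPT}(P)$.

The gap is nonnegative by Proposition 3.1, and

$$V(x^*)=\mathrm{OPT}(P)-b(X_0)+\mathrm{gap}(P). \tag{1}$$

The original problem started at $x^*$ is guided, with $\pi$ the identity and $b=0$. It has span $1$ and gap $0$. We will transform it into a guided problem of constant length, span $O(\varepsilon)$ and gap at most $\varepsilon/2$.

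## 4 Main Results

### 4.1 Algorithm Design

The algorithm has three components. Every simulation uses fresh randomness.

**The marking test.** Consider a chain of length $m$, an observable score $G(x)\in[u,u+R]$, and an integer $n\ge1$. The *level* of $x$ is

$$L(x)=\lfloor n(G(x)-u)/R\rfloor\in\{0,\dots,n\}.$$

To apply $\mathrm{Test}_n$ at $x$, simulate $n$ independent continuations from $x$. Run each until it reaches a later state of level at least $L(x)$, or until the chain ends. *Mark* the current date if some continuation ends without reaching such a state. Date $m$ is always marked.

**Discarding dates.** The problem $\mathrm{Thin}(P,n)$ has length $n^2(n+1)$ and the same initial state as $P$. To take one step, advance $P$ and apply $\mathrm{Test}_n$, with score $Z$, at each new date. Return the state at the first marked date. Once $P$ has ended, freeze. The labels $Z,\pi,b$ are unchanged.

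**Contracting the span.** Let $Q$ be a guided problem of length $m$ and span $R$, and let $n\ge2$. Set

$$\delta=\frac R{n^3},\qquad \eta=\frac{R}{n^5m},\qquad r=\frac{6R}{n},\qquad J=\lceil4\log_2n\rceil .$$

Let $\kappa$ be a large absolute integer constant, fixed in Appendix D. We define $\mathrm{Shrink}(Q,n)$ in three parts.

*(i) Readings.* A *reading* at $x$ is an estimate $G$ of $Y(x)$. Take the median of $8\kappa n+1$ calls to $\mathrm{Estimate}(\pi(x),\delta)$, which is Algorithm 1 below. Add $b(x)$, and clip the result to $[u,u+R]$.

*(ii) The potential.* Attach a fresh reading to every simulated state of $Q$. This gives a Markov chain $(X_s,G_s)$. From a state $x$ of date $t$, draw a reading and run this chain to the end. Apply $\mathrm{Test}_n$, with score $G$, at every date $s\ge t$. Let $\sigma$ be the first marked date and $N$ the number of marked dates. Define

$$\xi=G_\sigma+2\delta N,\qquad \Phi(x)=\mathbb E\,\xi,\qquad \Psi(x)=\mathbb E[\Phi(X_{t+1})\mid X_t=x]. \tag{2}$$

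An unbiased sample for $\Psi(x)$ is obtained by taking one step and then drawing $\xi$.

*(iii) The new problem.* Its state at date $t$ is $(X_t,\phi_t,\psi_t,C_t)$, where $X$ evolves as in $Q$. The numbers $\phi_t$ and $\psi_t$ estimate $\Phi(X_t)$ and $\Psi(X_t)$, each by an average of $13\kappa n^{11}m^4$ samples. We omit $\psi_m$. The pair $(\phi_0,\psi_0)$ is drawn once and then held fixed. The accumulated charge is

$$C_0=0,\qquad C_{t+1}=C_t+\phi_t-\psi_t+2\eta .$$

Thus $C_{t+1}$ is already known at date $t$. The new labels are

$$Z'_t=\max\{Z_t-\phi_t,\,-r\}-C_t,\qquad b'_t=b(X_t)-\phi_t-C_t,\qquad \pi'_t=\pi(X_t). \tag{3}$$

The chain freezes at the first date $t$ with $C_{t+1}>4rJ$.

> **Algorithm 1:** $\mathrm{Estimate}(x^*,\varepsilon)$, for $0<\varepsilon\le1$
>
> 1. If $x^*$ has date $T$, return $g(x^*)$.
> 2. Let $P_0$ be the original problem started at $x^*$. Set $k=0$ and $n_0=\max\{2^{21},\lceil\varepsilon^{-1/4}\rceil\}$.
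> 3. Treat $P_k$ as having span $R_k=n_k^4\varepsilon$, and set $Q_k=\mathrm{Thin}(P_k,n_k^5)$.
> 4. If $n_k>2^{24}$, set $P_{k+1}=\mathrm{Shrink}(Q_k,n_k)$ and $n_{k+1}=\lceil n_k^{7/8}\rceil$. Increase $k$ by one and go to line 3.
> 5. Estimate $\mathrm{OPT}(Q_k)$ by Proposition 3.2. Subtract the label $b$ of the initial state, and return the result.

The interval used for $P_0$ is $[0,R_0]$. The interval used for $P_{k+1}$ is $[r-R_{k+1},r]$, with $r$ taken from round $k$.

No auxiliary problem is stored explicitly. Each is a sampler that calls the sampler of the previous problem. The recursive calls in round $k$ concern the *original* problem, at the coarser accuracy $\delta=n_k\varepsilon$.

### 4.2 Complexity Guarantee

**Theorem 4.1.** *There are absolute constants $C$ and $c$ such that the following hold under Assumption 1, for every process, every $\varepsilon\in(0,1]$ and every $p\in(0,1)$.*

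*(a) For any given state $x^*$, the median of $O(\log(2/p))$ runs of Algorithm 1 is within $\varepsilon$ of $V(x^*)$ with probability at least $1-p$. The expected cost is at most $C\,T\varepsilon^{-c}\log(2/p)$.*

*(b) An $\varepsilon$-optimal randomized stopping rule can be executed online, at expected total cost at most $C\,T\varepsilon^{-c}$ over the whole trajectory.*

Truncation extends the theorem to two other common settings.

**Corollary 4.2.** *There is an absolute constant $c'$ with the following properties.*

*(a) Suppose the horizon is infinite and the payoff is $\sum_{t<\tau}\gamma^tf(X_t)+\gamma^\tau g(X_\tau)$, with observed rewards $f\in[0,1-\gamma]$ and $g\in[0,1]$. Then Theorem 4.1 holds with $C\,T\varepsilon^{-c}$ replaced by $O((1-\gamma)^{-1}\varepsilon^{-c'})$.*

*(b) Suppose the horizon is $T$, and $g$ is real-valued with $\mathbb E\max_t g(X_t)^2\le1$. Then Theorem 4.1 holds at $x_0$ with $C\,T\varepsilon^{-c}$ replaced by $O(T\varepsilon^{-c'})$.*

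The factor $T$ cannot be improved. In a deterministic chain whose only possibly nonzero reward is the last one, $T$ calls are needed to see that reward. The dimension of the state enters only through the work done inside one simulator call.

The exponent given by our proof is astronomically large, because it absorbs the cost of line 5. The theorem classifies the problem as polynomial, but Algorithm 1 is not a practical method.

## 5 Proof Outline

The proof has three steps. We first bound the loss from discarding dates, then show that the span contracts, and finally solve the recursion for the cost.

**Step 1: Few dates matter.** Call a date a *last chance* if every later date has a strictly lower level. A path has at most $n+1$ last chances. They cannot be recognized online, but the test marks a date whenever a simulated future makes it one. An agent who wants the current level can then wait for a marked date of at least that level, with little risk of missing it.

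**Lemma 5.1.** *Start a chain of length $m$ at any state of date $t$. Apply $\mathrm{Test}_n$, with a score $G\in[u,u+R]$, at every date $s\ge t$.*

*(a) The expected number of marked dates is at most $n(n+1)$.*

*(b) Let $\nu$ be the first marked date $s\ge t$ with $L(X_s)\ge L(X_t)$, or $m$ if there is none. Then $\nu$ is marked, and $\mathbb E\,G(X_\nu)\ge G(X_t)-2R/n$.*

*(c) The run and its tests take at most $2nm^2$ steps, and at most $3n^2m$ steps in expectation.*

**Corollary 5.2.** *If $P$ is guided with span $R$, then so is $\mathrm{Thin}(P,n)$, and its gap is at most $\mathrm{gap}(P)+3R/n$.*

Both statements are proved in Appendix B.

**Step 2: Contracting the span.** We analyze a *corrected* version of Shrink. A reading farther than $\delta$ from $Y(x)$ is immediately replaced by $Y(x)$. The functions $\Phi$ and $\Psi$ are defined using these corrected readings. An average $\phi_t$ or $\psi_t$ farther than $\eta$ from its target is likewise replaced by the target. Step 3 shows that, with high probability, no correction is ever made.

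Subtracting the readings from the rewards would not be enough. Their errors can create a drift of either sign, which may accumulate over the $m$ dates. The potential $\Phi$ avoids this because it is an exact supermartingale, and its distance from the guide does not depend on $m$.

**Lemma 5.3.** *With corrected readings, $|\Phi-Y|\le5R/n$ at every state, and $\Phi\ge\Psi$ at every state before the last date.*

Consequently the charges $C_t$ are nondecreasing. An optimal rule is unlikely to pay much more than $r$ in charges, so freezing loses little.

**Lemma 5.4.** *Let $Q$ be guided with span $R$. The corrected problem $\mathrm{Shrink}(Q,n)$ is guided, and its gap is at most $\mathrm{gap}(Q)+16R/n^5$. Its reward and guide lie in $[-(4J+1)r,\,r]$, an interval of length at most $132R(\log_2n)/n$.*

Both lemmas are proved in Appendix C.

**Step 3: Bounding the cost.** One step of $Q_{k+1}$ needs $\mathrm{poly}(n_k)$ steps of $Q_k$ and $\mathrm{poly}(n_k)$ readings. These factors multiply across rounds. However, $\log n_k$ decreases geometrically, so the product over round $k$ and all later rounds is still $\mathrm{poly}(n_k)$.

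Let $W(\varepsilon)$ be the supremum over starting states of the expected cost of Algorithm 1, and let $K$ be the last round. We obtain

$$W(\varepsilon)\le T n_0^{a}+\sum_{k<K}n_k^{a}\,W(n_k\varepsilon) \tag{4}$$

for an absolute constant $a$. The number of recursive calls at a given accuracy thus depends only on the ratio of that accuracy to $\varepsilon$. The solution of (4) is $W(\varepsilon)=O(T\varepsilon^{-a-3})$. Appendix D gives the details, and Appendix E constructs the stopping rule.

## 6 Conclusion

Every bounded optimal stopping problem can be solved to accuracy $\varepsilon$ at the cost of simulating $\mathrm{poly}(1/\varepsilon)$ trajectories, whatever its dimension and dependence structure. The main remaining question is the best exponent of $1/\varepsilon$. The marking test is inexpensive on its own, and it may also be useful as a preprocessing step for regression methods.

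## Appendix A: Nested simulation

**Proof of Proposition 3.2.** Let $w=\lceil(8mR/\varepsilon)^2\rceil$. At the last date, set $\hat U(x)=Z(x)$. At earlier dates, draw $w$ successors $x_1,\dots,x_w$ and set

$$\hat U(x)=\max\Big\{Z(x),\ \frac1w\sum_{i=1}^w\hat U(x_i)\Big\}.$$

Let $e_t$ be the supremum of $\mathbb E|\hat U(x)-U(x)|$ over states of date $t$. The maximum is 1-Lipschitz, and the average of the $U(x_i)$ has standard deviation at most $R/(2\sqrt w)$. Hence $e_t\le e_{t+1}+R/(2\sqrt w)$. Since $e_m=0$, we get $e_0\le\varepsilon/16$, and Markov's inequality gives the stated confidence. The procedure takes at most $mw^m$ steps. ∎

## Appendix B: Discarding dates

**Proof of Lemma 5.1.** Write $L_s=L(X_s)$, and let

$$h_s=\mathbb P(L_{s'}<L_s\text{ for all }s'>s\mid X_s)$$

be the conditional probability that $s$ is a last chance. Condition on the path up to $s$ and on the earlier marks. Then date $s$ is marked with probability $\mu_s=1-(1-h_s)^n$, independently of the future path. We have

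$$n h_s(1-h_s)^n\le\mu_s\le nh_s. \tag{5}$$

The right inequality is the union bound. The left one holds because $\mu_s$ is at least the probability $nh_s(1-h_s)^{n-1}$ that exactly one continuation fails to reach the level.

(a) The levels of successive last chances strictly decrease, so each path has at most $n+1$ of them. Therefore

$$\sum_s\mathbb E\mu_s\le n\sum_s\mathbb Eh_s\le n(n+1).$$

(b) Let $D=\{s\ge t:L_s\ge L_t\}$, which contains $t$. Let $A_s$ be the event that $s\in D$ and no earlier date of $D$ is marked.

Suppose no date of $D$ is marked, and take $s=\max D$. Then $A_s$ holds, $s$ is unmarked, and $s$ is a last chance. By conditional independence and (5),

$$\mathbb P(\text{no date of }D\text{ is marked})\le\sum_s\mathbb E\big[\mathbf 1_{A_s}h_s(1-h_s)^n\big]\le\frac1n\sum_s\mathbb E[\mathbf 1_{A_s}\mu_s]\le\frac1n .$$

The last inequality holds because $\mathbb E[\mathbf 1_{A_s}\mu_s]$ is the probability that $s$ is the first marked date of $D$.

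If some date of $D$ is marked, then $L_\nu\ge L_t$, so $G(X_\nu)\ge G(X_t)-R/n$. Otherwise the score falls by at most $R$. This proves the bound. The date $\nu$ is marked in both cases, since $m$ is always marked.

(c) The run takes at most $m$ steps. At most $m$ dates need continuations, and each test takes at most $nm$ steps. The total is at most $2nm^2$, whatever the scores are.

For the expectation, let $d_s$ be the number of steps along the run from $s$ to the next date of level at least $L_s$, or to $m$ if there is none. A continuation from $X_s$ has expected length $\mathbb E[d_s\mid X_s]$. For the dates $s$ of any one level, the intervals $(s,s+d_s]$ are disjoint. Hence $\sum_sd_s\le(n+1)m$ on every path. The expected total is at most $m+n(n+1)m\le3n^2m$. ∎

**Proof of Corollary 5.2.** Let $m$ be the length of $P$ and let $m'=n^2(n+1)$. Let $\mathcal F_t$ contain the states and marks up to date $t$. Put $\sigma_0=0$. Let $\sigma_{i+1}$ be the first marked date after $\sigma_i$, or $m$ if $\sigma_i=m$.

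The thinned chain is $(i,X_{\sigma_i})_{i\le m'}$. It is Markov with respect to $(\mathcal F_{\sigma_i})$, because the law of the states and marks after $\sigma_i$ depends only on $X_{\sigma_i}$. Optional sampling shows that its guide is a supermartingale. The other conditions of Definition 1, the span and the initial guide are unchanged.

It remains to show that the optimal value drops by at most $3R/n$. Let $\tau^*$ be the optimal time for $P$ given by Proposition 3.1. If $\tau^*=0$, the same rule is available after thinning.

Otherwise $\tau^*\ge1$ always, since the initial state is fixed. The event $\{\tau^*=t\}$ depends only on $X_0,\dots,X_t$. We can therefore apply Lemma 5.1(b) conditionally from date $\tau^*$. This gives a stopping time $\nu\ge1$, always at a marked date, with

$$\mathbb EZ_\nu\ge\mathrm{OPT}(P)-2R/n.$$

Let $I$ be the first index with $\sigma_I=\nu$. It is an $(\mathcal F_{\sigma_i})$-stopping time and is at most the number of marks. By Lemma 5.1(a) and Markov's inequality, $\mathbb P(I>m')\le1/n$. Stopping at index $I\wedge m'$ therefore loses at most a further $R/n$. Proposition 3.1, applied to the thinned chain with the filtration $(\mathcal F_{\sigma_i})$, completes the proof. ∎

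## Appendix C: Contracting the span

All readings and averages in this appendix are corrected.

**Proof of Lemma 5.3.** Fix a state $x$ of date $t$, and consider the experiment that defines $\xi$. The process $Y_s=Y(X_s)$ is a supermartingale for the filtration of states, readings and marks. Also, $|G_s-Y_s|\le\delta$ always.

By optional sampling and Lemma 5.1(a),

$$\Phi(x)\le Y(x)+\delta+2\delta n(n+1)\le Y(x)+5\delta n^2=Y(x)+5R/n .$$

For the lower bound, take $\nu$ from Lemma 5.1(b), applied conditionally on $G_t$. It is marked, so $\nu\ge\sigma$. Hence

$$\Phi(x)\ge\mathbb EY_\sigma-\delta\ge\mathbb EY_\nu-\delta\ge\mathbb EG_\nu-2\delta\ge Y(x)-\frac{2R}n-3\delta\ge Y(x)-\frac{5R}n .$$

Now let $t<m$. Let $\sigma'$ be the first marked date after $t$, and let $N'$ be the number of marked dates after $t$. The variable $\xi'=G_{\sigma'}+2\delta N'$ has mean $\Psi(x)$, and

$$\xi-\xi'=\mathbf 1\{t\text{ is marked}\}\,(G_t+2\delta-G_{\sigma'}).$$

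The reading and mark at $t$ are independent of all later states, readings and marks on the run. Moreover,

$$G_t+2\delta\ge Y(x)+\delta\ge\mathbb EY_{\sigma'}+\delta\ge\mathbb EG_{\sigma'} .$$

Thus $\mathbb E[\xi-\xi']\ge0$, which says that $\Phi(x)\ge\Psi(x)$. ∎

**Proof of Lemma 5.4.** Condition on $(\phi_0,\psi_0)$. We first study the chain $(X_t,\phi_t,\psi_t,C_t)$ without freezing, with its natural filtration $(\mathcal F_t)$.

*The guide.* By Lemma 5.3,

$$C_{t+1}-C_t=\phi_t-\psi_t+2\eta\ge\Phi(X_t)-\Psi(X_t)\ge0,\qquad |Y_t-\phi_t|\le 5R/n+\eta\le r. \tag{6}$$

Put $S_t=\phi_t+C_t$, so that $S_{t+1}-S_t=\phi_{t+1}-\psi_t+2\eta$. Both $\mathbb E[\phi_{t+1}\mid\mathcal F_t]$ and $\psi_t$ are within $\eta$ of $\Psi(X_t)$. Hence

$$0\le\mathbb E[S_{t+1}-S_t\mid\mathcal F_t]\le4\eta. \tag{7}$$

By (3), the new guide is $Y'_t=Y_t-S_t$. It is a supermartingale by (7).

Write $w_t=\max\{Z_t-\phi_t,-r\}$, so that $Z'_t=w_t-C_t$. From $Z\le Y$ and (6),

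$$-r\le w_t\le Y_t-\phi_t\le r. \tag{8}$$

This gives $Z'_t\le Y'_t$. Freezing preserves both this inequality and the supermartingale property, so the new problem is guided.

*The span.* Up to and including the freezing date, $0\le C_t\le4rJ$. By (8), both $Z'$ and $Y'$ lie in $[-(4J+1)r,\,r]$. Since $n\ge2$, the length of this interval is

$$(4J+2)r\le(16\log_2n+6)\frac{6R}n\le\frac{132R\log_2n}{n}.$$

*The gap before freezing.* Let $\tau^*$ be optimal for $Q$. By (7), $\mathbb ES_{\tau^*}\le S_0+4\eta m$. Since $Z'_t\ge Z_t-S_t$, the unfrozen problem has value at least

$$\mathrm{OPT}(Q)-S_0-4\eta m.$$

Its initial guide is $Y_0-S_0$. Its gap is therefore at most $\mathrm{gap}(Q)+4R/n^5$.

*The loss from freezing.* Let $\tau$ be the optimal time of Proposition 3.1 for the unfrozen problem. For $j\ge0$, let $\theta_j$ be the first date $t<m$ with $C_{t+1}>4rj$, or $m$ if there is none. This is a stopping time because $C_{t+1}$ is known at date $t$. Since $C$ is nondecreasing,

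$$C_{\theta_j}\le4rj,\qquad E_j:=\{\tau>\theta_j\}=\{C_\tau>4rj\}\in\mathcal F_{\theta_j}.$$

On $E_j$, Proposition 3.1 gives $\mathbb E[Z'_\tau\mid\mathcal F_{\theta_j}]\ge Z'_{\theta_j}$. Together with (8), this yields

$$\mathbb E[C_\tau-C_{\theta_j}\mid\mathcal F_{\theta_j}]\le\mathbb E[w_\tau-w_{\theta_j}\mid\mathcal F_{\theta_j}]\le2r\qquad\text{on }E_j .$$

The difference $C_\tau-C_{\theta_j}$ is nonnegative on $E_j$ and exceeds $4r$ on $E_{j+1}\subseteq E_j$. Markov's inequality gives $\mathbb P(E_{j+1})\le\mathbb P(E_j)/2$. Thus $\mathbb P(E_J)\le2^{-J}\le n^{-4}$.

The chain freezes at $\theta_J$, so the reward $Z'_{\tau\wedge\theta_J}$ can be collected in the frozen problem. It equals $Z'_\tau$ outside $E_J$. On $E_J$ it is at least $Z'_\tau-2r$, by (8) and the monotonicity of $C$. Freezing therefore loses at most $2rn^{-4}=12R/n^5$. The total increase in the gap is at most $16R/n^5$. ∎

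## Appendix D: Proof of Theorem 4.1(a)

We show that one run of Algorithm 1 is $\varepsilon$-accurate with probability at least $3/4$ and has expected cost $O(T\varepsilon^{-c})$. The claim about the median then follows from Hoeffding's inequality.

Both statements are proved by induction on $\lfloor\log_2(1/\varepsilon)\rfloor$, for all starting states at once. If $\varepsilon\ge2^{-96}$, then $K=0$ and there are no recursive calls. Otherwise every recursive call has accuracy $n_k\varepsilon\in[2\varepsilon,1]$.

**Parameters.** For $k<K$ we have $n_k>2^{24}$, and hence

$$2^{21}\le n_{k+1}\le n_k^{9/10}\le n_k/2,\qquad 132\log_2n_k\le\sqrt{n_k}. \tag{9}$$

In particular, the $n_k$ are distinct, $K-k\le\log_2n_k$, and $\sum_{k\le K}1/n_k\le2^{-20}$.

The problem $Q_k$ has length $m_k=n_k^{10}(n_k^5+1)\le2n_k^{15}$. Since $n_K\le2^{24}$, both $m_K$ and $R_K/\varepsilon$ are bounded by absolute constants. Line 5 thus takes at most $B$ steps of $Q_K$, where $B\ge1$ is an absolute constant that does not depend on $\kappa$.

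**Counting steps and estimates.** The following counts exclude work inside recursive calls. They hold whether or not the estimates are accurate. Fix $k<K$, and write $n=n_k$ and $m=m_k$.

- One step of $Q_{k+1}$ takes at most $2n^5m^2\le8n^{35}$ steps of $P_{k+1}$, by Lemma 5.1(c).
- Creating a state of $P_{k+1}$ takes at most one step of $Q_k$ and two averages. Each average uses $13\kappa n^{11}m^4\le208\kappa n^{71}$ samples.
- One sample takes at most $2nm^2+1\le9n^{31}$ steps of $Q_k$, and at most that many readings.

Suppose that $Q_{k+1}$ takes at most $M\ge1$ steps. Then the total number of steps of $Q_k$, readings and averages in round $k$, including those for the initial state, is at most

$$(8n^{35}M+1)\cdot7500\,\kappa n^{102}\le\kappa n^{140}M.$$

By (9), $\prod_{j\ge k}n_j\le n_k^{10}$. The total in round $k$ is therefore at most

$$M_k:=B\prod_{j=k}^{K-1}\big(\kappa n_j^{140}\big)\le B\,n_k^{1400+\log_2\kappa}. \tag{10}$$

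**Accuracy of the corrected run.** Consider the run that uses the corrected version of Shrink in every round. The recursive calls themselves are unchanged, and only the resulting readings are corrected. The targets in round $k$ are defined from the corrected problem $Q_k$.

The problem $P_0$ is guided, with gap $0$ and span $R_0\ge1$. Suppose $P_k$ is guided with span $R_k$. Then so is $Q_k$, by Corollary 5.2. If $k<K$, Lemma 5.4 and (9) show that $P_{k+1}$ is guided with span at most

$$132\,n_k^3\varepsilon\log_2n_k\le n_k^{7/2}\varepsilon\le R_{k+1}.$$

So the intervals used by the algorithm are valid in every round. Adding the increases in the gap gives

$$\mathrm{gap}(Q_K)\le\sum_{k\le K}\frac{(3+16)R_k}{n_k^5}=19\varepsilon\sum_{k\le K}\frac1{n_k}\le\frac\varepsilon2 .$$

By (1) and Proposition 3.2, the corrected run is $\varepsilon$-accurate with probability at least $7/8$.

**Removing the corrections.** Couple the real and corrected runs by using the same randomness. They agree until the first correction. We bound the probability of each correction in round $k$ of the corrected run, conditionally on everything that precedes the estimate in question.

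For a reading, the induction hypothesis says that each recursive call is $\delta$-accurate with probability at least $3/4$. By Hoeffding's inequality, the median of $8\kappa n+1$ calls fails with probability at most $e^{-\kappa n}$. Clipping cannot increase the error.

For an average, the samples are independent and have the target as their mean. They lie in an interval of length $R+2\delta(m+1)\le5Rm$, where $R=R_k$. The failure probability is at most

$$2\exp\Big(-\frac{26\kappa n^{11}m^4\eta^2}{25R^2m^2}\Big)\le2e^{-\kappa n}.$$

Now use (10) and the inequality $n^{\log_2\kappa}\le\kappa^n$. The probability of any correction is at most

$$\sum_{k<K}2M_ke^{-\kappa n_k}\le2B\sum_{n\ge2}n^{1400}(\kappa e^{-\kappa})^n .$$

The right side tends to zero as $\kappa\to\infty$. Fix an absolute $\kappa$ for which it is at most $1/8$. The real run then succeeds with probability at least $3/4$.

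**Cost.** Outside recursive calls, the original simulator is used only for steps of $Q_0$. There are at most $M_0$ such steps. By Lemma 5.1(c), each has conditional expected cost $O(n_0^{10}T)$. This bound holds in the real run, because $Q_0$ involves no estimates.

An auxiliary state is a pointer together with a constant number of labels. The remaining work in round $k$, including the medians, is therefore polynomial in $M_k$ and $n_k$. Round $k$ makes at most $9\kappa n_kM_k$ recursive calls, each at accuracy $n_k\varepsilon$. Since $B$ and $\kappa$ are absolute constants and $n_k\ge2$, the bound (10) gives (4) for an absolute constant $a$.

Put $A=2^{21a+1}$. We claim that $W(\varepsilon)\le AT\varepsilon^{-a-3}$. Since $n_0\le2^{21}/\varepsilon$, the recursion (4) and the induction hypothesis give

$$W(\varepsilon)\le\frac A2T\varepsilon^{-a}+AT\varepsilon^{-a-3}\sum_{k<K}n_k^{-3}\le AT\varepsilon^{-a-3}.$$

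This completes the induction. ∎

## Appendix E: The stopping rule and the extensions

**Proof of Theorem 4.1(b).** Let $\alpha=\varepsilon/6$ and $n=\lceil1/\alpha\rceil$. Let $P$ be the original problem with span $1$, and let $Q=\mathrm{Thin}(P,n)$. Write $m=n^2(n+1)$ for the length of $Q$ and $U$ for its value function. By Corollary 5.2,

$$\mathrm{OPT}(Q)\ge V(x_0)-3\alpha.$$

Apply $\mathrm{Test}_n$ at each date $t\ge1$ of the observed trajectory. The initial state and the marked states then form a trajectory of $Q$, revealed online. At each of these states, apply part (a) to the problem $Q$ to obtain an estimate $\hat U$ that is within $\alpha$ of $U$ with probability at least $1-\alpha/(m+1)$. Stop as soon as $g\ge\hat U-\alpha$. In any case, stop when $Q$ or the original process ends.

First suppose that inaccurate estimates are replaced by exact values. Let $\tau$ be the index of $Q$ at which the rule stops, and let $\tau^*$ be the optimal index from Proposition 3.1. At $\tau^*$ we have $g=U\ge\hat U-\alpha$, so $\tau\le\tau^*$. At $\tau$ we have $g\ge U-2\alpha$. The process $U$ is a martingale up to $\tau^*$, also in the filtration that includes the estimates. The expected reward is thus at least $\mathrm{OPT}(Q)-2\alpha$.

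The actual rule differs from this one with probability at most $\alpha$. Its expected reward is therefore at least $V(x_0)-6\alpha=V(x_0)-\varepsilon$.

By Lemma 5.1(c), testing the observed trajectory has expected cost $O(n^2T)$. The same bound holds conditionally for each simulated step of $Q$. There are at most $m+1$ estimates, and each takes $\mathrm{poly}(1/\varepsilon)$ steps of $Q$ and operations in expectation. The expected total is $T\cdot\mathrm{poly}(1/\varepsilon)$. Enlarging $C$ and $c$ completes the proof. ∎

**Proof of Corollary 4.2.** (a) Add the accumulated running reward to the state, so that the payoff is a function of the state with values in $[0,1]$. Force a stop at $T=\lceil\ln(2/\varepsilon)/(1-\gamma)\rceil$. This changes the payoff of any rule by at most $\gamma^T\le\varepsilon/2$. Apply Theorem 4.1 with accuracy $\varepsilon/2$.

(b) Clip the rewards to $[-1/\varepsilon,1/\varepsilon]$. Since $(y-1/\varepsilon)^+\le\varepsilon y^2/4$ for all $y\ge0$, the expected reward of every rule changes by at most $\varepsilon/4$. Rescale the clipped rewards to $[0,1]$ and apply Theorem 4.1 with accuracy $\varepsilon^2/4$. In the original units this accuracy is $\varepsilon/2$, so the total error is at most $\varepsilon$. ∎
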